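# Asymptotic Behavior of the Cross-Validated Partial Likelihood in High Dimensions, and a Consistent GCV for Cox Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Penalized Cox regression is commonly tuned by the cross-validated partial likelihood of Verweij and van Houwelingen (VH), or by generalized cross-validation (GCV). We determine what these criteria estimate when the degrees of freedom, df, may be comparable to the sample size $n$. The covariates are linear transforms of independent sub-Gaussian variables, with a covariance matrix of bounded norm and trace $O(n)$. Follow-up is finite, with positive fractions of failures and survivors. No regression model is assumed for the outcome. For strongly convex penalties, VH estimates the out-of-sample partial likelihood loss plus an explicit nonnegative bias. For ridge regression, and for the elastic net under a nondegeneracy condition, the bias has exact order $(\mathrm{df}/n)^2$ up to a vanishing error, and the classical GCV asymptotically minimizes df. In a correctly specified example, VH returns a nearly null fit although the ridge path contains a consistent estimator. For the same two penalties we prove that a corrected GCV, computed from a single fit, is consistent and is asymptotically optimal over the tuning grid. For well-conditioned Gaussian covariates under an overlap condition, the bias and consistency results extend to the LASSO on grids of bounded size, with no ridge term and no sparsity assumption.

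*Key words and phrases:* Breslow estimator, cross-validation, elastic net, generalized cross-validation, LASSO, penalized partial likelihood.

## 1. Introduction

Survival studies often record as many covariates as subjects. Such data are usually analyzed by maximizing a penalized version of Cox's partial likelihood (Cox (1972, 1975); Tibshirani (1997); Fan and Li (2002)). The fit depends on a tuning parameter, and two criteria for choosing it have a long history. One is the GCV of Craven and Wahba (1979), with the negative log-partial likelihood in place of the residual sum of squares. The other is the cross-validated partial likelihood of Verweij and van Houwelingen (1993), whose $K$-fold version is the default in `glmnet` (Simon et al. (2011)).

Both criteria rest on an analogy with ordinary likelihood. Li, Ren, Yang, and Yu (2018) showed that the analogy can mislead: the average negative log-partial likelihood grows like $\log n$. With a fixed number of covariates, GCV therefore acts like BIC and selects the true model consistently. But GCV was designed to estimate out-of-sample loss, so their finding raises two questions. Does the cross-validated partial likelihood estimate this loss? And what is the correct GCV for the partial likelihood? Both matter most in high dimensions, where the training loss is itself inconsistent.

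For losses that are sums over subjects, much is known. El Karoui (2018) developed leave-one-out expansions for smooth ridge-penalized regression, and Rahnama Rad and Maleki (2020) justified approximate leave-one-out cross-validation for smooth penalties. With Gaussian covariates, Miolane and Montanari (2021) treated the least squares LASSO, Bellec (2022) treated single-index models, and Auddy et al. (2024) treated the elastic net. These results do not cover the partial likelihood, whose risk sets couple the subjects.

For Cox regression, Meijer and Goeman (2013) proposed fast approximations to leave-one-out fits. Dai and Breheny (2019) compared VH by simulation with the partial likelihood of pooled held-out predictors. Zhang, Zhou, and Ye (2022) studied the unpenalized estimator with independent Gaussian covariates. The closest work is Massa and Coolen (2024). They used the non-rigorous replica method, for standard Gaussian covariates, to derive adjusted predictors that mimic out-of-sample ones. We know of no rigorous result on what VH or GCV estimates when df is of order $n$.

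In this paper we answer both questions, under the conditions of Sections 2 and 3 and without assuming that the Cox model holds. We find the limit of VH and show that its bias vanishes if and only if $\mathrm{df}=o_P(n)$. We then prove that a corrected GCV is consistent. Its form is suggested by the work just cited. What is new is the bias of VH, and the proof that the correction is valid for the partial likelihood. The proof covers ridge regression and the elastic net with correlated non-Gaussian covariates, and the LASSO with correlated Gaussian covariates.

Section 2 gives the limits of the cross-validation criteria. Section 3 introduces the corrected GCV and compares the tuning parameter selectors. Section 4 presents an example in which VH fails. All proofs are in the Appendices.

## 2. Asymptotic Behavior of the Cross-Validated Partial Likelihood

Let $(V_i,\delta_i,x_i)$, $i=1,\dots,n$, be independent copies of $(V,\delta,x)$. Here $V\ge0$ is the observed time, $\delta$ is the failure indicator, and $x\in\mathbb R^d$. Their distribution may change with $n$. Let $X$ be the matrix with rows $x_i^T$. For a vector $\eta\in\mathbb R^n$ of linear predictors, the negative log-partial likelihood is

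$$
L(\eta)=\sum_{i=1}^n\delta_i\{\log S(V_i)-\eta_i\},\qquad S(t)=\sum_{l=1}^n I\{V_l\ge t\}e^{\eta_l}. \tag{2.1}
$$

For $\lambda$ in a deterministic finite set $\Omega$, the estimator $\hat\beta=\hat\beta_\lambda$ minimizes

$$
F(\beta)=L(X\beta)+nP_\lambda(\beta). \tag{2.2}
$$

Among several minimizers we take the one of least norm. Write $\hat\eta=X\hat\beta$.

Put $H(t)=P(V\le t,\delta=1)$, $\rho_1=E\delta$, $\hat\rho_1=n^{-1}\sum_i\delta_i$, $\mu_0=E(\delta x)$, and

$$
W_\beta(t)=E\big[I\{V\ge t\}e^{x^T\beta}\big],\qquad R(\beta)=-\mu_0^T\beta+\int\log W_\beta\,dH. \tag{2.3}
$$

The expansion of Li et al. (2018) for a fixed $\beta$ is $n^{-1}L(X\beta)=\rho_1\log n+R(\beta)+o_P(1)$. Thus $R(\hat\beta)$ measures the loss of the fit on a large independent sample, and we call it the *risk*. When the Cox model holds with independent censoring, the true coefficient minimizes $R$.

Let $L_{-i}$ be (2.1) without subject $i$. Let $\hat\beta^{-i}$ minimize $F_{-i}(\beta)=L_{-i}(X\beta)+nP_\lambda(\beta)$, and put $\check\eta_i=x_i^T\hat\beta^{-i}$. The VH criterion and the pooled linear predictor criterion are

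$$
\mathrm{VH}(\lambda)=\frac1n\sum_{i=1}^n\big\{L(X\hat\beta^{-i})-L_{-i}(X\hat\beta^{-i})\big\},\qquad \mathrm{LP}(\lambda)=\frac1nL(\check\eta). \tag{2.4}
$$

For $K$ folds of equal size, let $\hat\beta_{(k)}$ be the estimator computed without fold $k$, with $n$ in (2.2) replaced by the training sample size. Let $L_{(k)}$ be the loss on that training sample. Then

$$
\mathrm{VH}_K(\lambda)=\frac1n\sum_{k=1}^K\big\{L(X\hat\beta_{(k)})-L_{(k)}(X\hat\beta_{(k)})\big\}.
$$

**Example 1.** For an ordinary likelihood, $L(\eta)=\sum_il_i(\eta_i)$, and both criteria in (2.4) equal $n^{-1}\sum_il_i(\check\eta_i)$. For the partial likelihood they differ. VH places a held-out subject in risk sets made of training subjects, whose predictors were fitted to their own outcomes.

To quantify the difference, define

$$
\hat W(t)=\frac1n\sum_iI\{V_i\ge t\}e^{\hat\eta_i},\qquad \Delta_\lambda=\int J\big(W_{\hat\beta}/\hat W\big)\,dH,\qquad J(r)=r-1-\log r. \tag{2.5}
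$$

Let $\Delta_{\lambda,k}$ be the same quantity for the $k$th training sample, with $J$ replaced by $J_K(r)=K\log\{1+(r-1)/K\}-\log r$. Both $J$ and $J_K$ are nonnegative, vanish only at $r=1$, and diverge at $0$ and $\infty$.

Throughout, $c$ and $C$ are positive constants not depending on $n$, and $\|\cdot\|$ is the Euclidean or operator norm. We use the following conditions.

**(R1)** $x=\Gamma\xi$, where $\xi$ has independent coordinates with mean zero, variance one, and sub-Gaussian norm at most $C$. The matrix $\Sigma=\Gamma\Gamma^T$ satisfies $\|\Sigma\|\le C$ and $\operatorname{tr}\Sigma\le Cn$, and $d\le n^C$.

**(R2)** $V\le\tau$, $P(V=\tau)\ge c$, $\rho_1\ge c$, and $H$ is continuous.

**(R3)** $P_\lambda\ge P_\lambda(0)=0$, the function $P_\lambda(\beta)-c\|\beta\|^2$ is finite and convex, and $|\Omega|\le n^C$.

Condition (R1) covers standardized covariates with $d\le Cn$, and larger $d$ after rescaling. Condition (R2) is the usual finite follow-up assumption. It is the only restriction on the law of $(V,\delta)$ given $x$, so neither proportional hazards nor independent censoring is required. Condition (R3) covers any norm penalty plus a ridge term, and SCAD plus a ridge term that exceeds its concavity.

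**Theorem 1.** *Suppose that (R1)–(R3) hold. For every $\epsilon>0$, the following hold uniformly in $\lambda\in\Omega$.*

*(a)* $\mathrm{LP}(\lambda)=\hat\rho_1\log n+R(\hat\beta_\lambda)+O_P(n^{-1/2+\epsilon})$.

*(b)* $\mathrm{VH}(\lambda)=\hat\rho_1(\log n+1)+R(\hat\beta_\lambda)+\Delta_\lambda+O_P(n^{-1/2+\epsilon})$.

*(c) For fixed $K\ge2$,*

$$
\mathrm{VH}_K(\lambda)=\hat\rho_1\Big\{\log n+(K-1)\log\frac K{K-1}\Big\}+\frac1K\sum_{k=1}^K\big\{R(\hat\beta_{(k)})+\Delta_{\lambda,k}\big\}+O_P(n^{-1/2+\epsilon}).
$$

**Remark.** For a coefficient $\beta$ and a cumulative baseline hazard $\Lambda$, the expected negative log-likelihood of a new subject is, up to a constant,

$$
-\mu_0^T\beta-\int\log(d\Lambda/dH)\,dH+\int W_\beta\,d\Lambda .
$$

Its minimum over $\Lambda$ is $\rho_1+R(\beta)$, attained at $d\Lambda=dH/W_\beta$. At $\beta=\hat\beta$ and $d\Lambda=dH/\hat W$, which is what the Breslow estimator approximates, it equals $\rho_1+R(\hat\beta)+\Delta_\lambda$. So VH charges the coefficients for the overfitting of the Breslow estimator. Theorem 2 shows that this overfitting can be removed without changing the coefficients.

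## 3. Tuning Parameter Selectors

### 3.1. Definition and notation

We now take $P_\lambda(\beta)=\lambda_1\|\beta\|_1+\lambda_2\|\beta\|^2/2$. Let $H_n$ be the empirical version of $H$. The Breslow estimator, the fitted cumulative hazards, and the martingale residuals are

$$
\hat\Lambda(t)=\int_{[0,t]}\frac{dH_n}{\hat W},\qquad w_i=e^{\hat\eta_i}\hat\Lambda(V_i),\qquad M_i=\delta_i-w_i .
$$

Let $\alpha=\{j:\hat\beta_j\ne0\}$, with $\alpha=\{1,\dots,d\}$ when $\lambda_1=0$. With $D=\operatorname{diag}(w_1,\dots,w_n)$, put

$$
\mathrm{df}_\lambda=\operatorname{tr}\big\{X_\alpha^TDX_\alpha(X_\alpha^TDX_\alpha+n\lambda_2I)^{-1}\big\}. \tag{3.1}
$$

For the LASSO we set $\mathrm{df}_\lambda=|\alpha|$, which agrees with (3.1) when the inverse exists. The classical criterion is

$$
\mathrm{GCV}(\lambda)=\frac{L(\hat\eta)}{n(1-\mathrm{df}_\lambda/n)^2}. \tag{3.2}
$$

The corrected criterion adjusts the predictors instead of multiplying the loss. Let $\hat\gamma\ge0$ solve

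$$
\sum_{i=1}^n\frac{\hat\gamma w_i}{1+\hat\gamma w_i}=\mathrm{df}_\lambda . \tag{3.3}
$$

Under the conditions below, a unique solution exists with probability tending to one. Define

$$
\tilde\eta_i=\hat\eta_i-\hat\gamma M_i,\qquad \mathrm{GCV}^*(\lambda)=\frac1nL(\tilde\eta), \tag{3.4}
$$

and let $\tilde\Lambda$ be the Breslow estimator computed from $\tilde\eta$. For least squares the corresponding weights are $w_i=1$. Then $1+\hat\gamma=(1-\mathrm{df}/n)^{-1}$, and (3.4) is exactly the GCV of Craven and Wahba.

### 3.2. Theoretical properties

Write $x^{(j)}$ for the $j$th covariate, $x^{(-j)}$ for the others, and $\sigma_j^2=\Sigma_{jj}$, which we may take to be positive. The $\ell_1$ penalty requires further conditions.

**(R4)** $E[I\{V=\tau\}\{x^{(j)}-g(x^{(-j)})\}^2]\ge c\sigma_j^2$ for every $j$ and every measurable $g$.

**(R5)** $x$ is Gaussian and $\Sigma\succeq cI$. With $m=E(x\mid V=\tau)$, we have $E[\delta\{b^T(m-x)\}_+]\ge c$ for every unit vector $b$.

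Condition (R4) says that, among survivors, no covariate is determined by the others. It allows discrete covariates. Under (R2) it holds whenever $x^{(j)}/\sigma_j$ has a uniformly bounded conditional density given $x^{(-j)}$.

The overlap condition in (R5) excludes directions in which nearly all failures lie above the mean of the survivors. For such Gaussian covariates, and under (R1) and (R2), it holds in any Cox model with $\|\beta_0\|\le C$ in which censoring is independent given $x$ and reaches $\tau$ with conditional probability at least $c$. Indeed, for large $C$ the event $\{b^Tx\le-\|m\|-1,\ x^T\beta_0\ge-C\}$ has probability bounded below, and so does a failure given any such $x$.

**Theorem 2.** *Suppose that (R1) and (R2) hold and that $\lambda_2\ge c$ on $\Omega$. Fix $\epsilon>0$ and consider either of two cases.*

- *Ridge: $\lambda_1=0$ and $|\Omega|\le n^C$. Put $r_n=n^{-1/2+\epsilon}$.*
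- *Elastic net: (R4) holds and $|\Omega|=n^{o(1)}$. Put $r_n=n^{-1/4+\epsilon}$.*

*Then the following hold uniformly in $\lambda\in\Omega$.*

*(A)* $\max_i|\tilde\eta_i-\check\eta_i|=O_P(r_n)$.

*(B)* $\mathrm{GCV}^*(\lambda)=\hat\rho_1\log n+R(\hat\beta_\lambda)+O_P(r_n)$, *and* $\sup_t|\tilde\Lambda(t)-\int_0^tdH/W_{\hat\beta}|=O_P(r_n)$.

*(C) There are constants $c_1,C_1>0$ such that*

$$
c_1(\mathrm{df}_\lambda/n)^2-o_P(1)\le\Delta_\lambda\le C_1(\mathrm{df}_\lambda/n)^2+o_P(1). \tag{3.5}
$$

*For fixed $K$, the same holds for $\Delta_{\lambda,k}$ and the df of the $k$th training fit. In the ridge case with $\operatorname{tr}\Sigma\ge cn$ and $\lambda_2\le C$, the ratio $\mathrm{df}_\lambda/n$ is bounded away from zero with probability tending to one.*

The next theorem removes the ridge term.

**Theorem 3.** *Suppose that (R1), (R2) and (R5) hold, that $|\Omega|$ is bounded, and that $\lambda_2=0$ and $\lambda_1\ge c/\sqrt n$ on $\Omega$. Then Theorem 1(a)–(c) and Theorem 2(A)–(B) hold with remainders $o_P(1)$. For every $\pi>0$, (3.5) and its $K$-fold version hold on events of probability at least $1-\pi$, with constants depending on $\pi$. If also $d\ge cn$ and $\lambda_1\le C/\sqrt n$, then neither $\mathrm{df}_\lambda/n$ nor $\Delta_\lambda$ tends to zero in probability.*

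The lower bound on $\sqrt n\lambda_1$ can be any positive constant. No sparsity is assumed of the population or of the fit.

**Corollary 1.** *Under the conditions of Theorem 2 or Theorem 3, the following hold.*

*(A) If $\hat\lambda$ minimizes $\mathrm{GCV}^*$ or $\mathrm{LP}$, then $R(\hat\beta_{\hat\lambda})=\min_\Omega R(\hat\beta_\lambda)+o_P(1)$.*

*(B) If $\hat\lambda$ minimizes $\mathrm{VH}$, then it minimizes $R(\hat\beta_\lambda)+\Delta_\lambda$ up to $o_P(1)$.*

*(C) If $\hat\lambda$ minimizes the classical $\mathrm{GCV}$, then $\mathrm{df}_{\hat\lambda}\le\min_\Omega\mathrm{df}_\lambda+O_P(n/\log n)$.*

Part (C) is the high-dimensional counterpart of the result of Li et al. (2018). The $\log n$ term that gives selection consistency in fixed dimension now forces df to within $o_P(n)$ of its minimum, whatever the signal. Our results do not cover SCAD without a ridge term, or follow-up that continues until the risk set is empty.

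## 4. An Example in Which the VH Selector Fails

A bias that was constant in $\lambda$ would not affect tuning. Here it changes the conclusion of the analysis.

Let $x=(Z,z^T)^T$, where $Z\sim N(0,1)$ and $z\sim N(0,\phi n^{-2}I_{n^3})$ are independent. Given $x$, let $T$ be exponential with rate $e^{bZ}$, and let $V=\min(T,1)$ and $\delta=I\{T\le1\}$. The Cox model holds with $\beta_0=(b,0,\dots,0)^T$. We use ridge regression, with $\lambda_2$ in $\Omega=\{\lambda_0+k/n:0\le k\le n^2\}$. Ridge regression is rotation equivariant, so the example is equivalent to one with equicorrelated covariates of equal variance.

**Theorem 4.** *Fix $b>0$, $\epsilon>0$ and $K\ge2$. There are constants $\phi,\lambda_0>0$ for which the following hold.*

*(A) If $\hat\lambda$ minimizes $\mathrm{GCV}^*$, then $\|\Sigma^{1/2}(\hat\beta_{\hat\lambda}-\beta_0)\|\to0$ in probability.*

*(B) If $\hat\lambda$ minimizes $\mathrm{VH}$ or $\mathrm{VH}_K$, then $\|\Sigma^{1/2}\hat\beta_{\hat\lambda}\|\le\epsilon$ with probability tending to one.*

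However strong the effect $b$, VH can report hazard ratios close to one, while the corrected GCV estimates them consistently from the same path.

## Appendices

### Appendix A: Preliminaries

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$. We write $Y\prec Z$, or $Y=O_\prec(Z)$, if for every $\epsilon>0$ we have $\|Y\|\le n^\epsilon Z$ w.o.p. These statements are uniform in their indices, so polynomially many hold simultaneously. Put $a=(\log n)^{2/3}$, and note that $e^{Ca}\prec1$. Subjects with $V_i=\tau$ are called *survivors*. By (R2), almost surely survivors are censored and failure times are distinct.

The Hanson–Wright inequality (Rudelson and Vershynin (2013)) states that

$$
P(|\xi^TA\xi-\operatorname{tr}A|>t)\le2\exp\{-c\min(t^2/\|A\|_F^2,\ t/\|A\|)\}.
$$

Hence, if a covariate vector $x$ is independent of a vector $b$ and matrices $A$ and $G$,

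$$
b^Tx\prec\|\Sigma^{1/2}b\|,\qquad Ax\prec\|A\|_F,\qquad x^TGx-\operatorname{tr}(\Sigma G)\prec\sqrt n\,\|G\|. \tag{A.1}
$$

Also $|b^Tx|\le a$ w.o.p. on the event $\|b\|\le C$. Applying the inequality to $\|X^Tu\|^2$, for $u$ in a $1/2$-net of the unit sphere of $\mathbb R^n$, gives $\|X\|\le C\sqrt n$ w.o.p. We work on the event that this bound holds and that there are at least $cn$ survivors and $cn$ failures. We also use $\sup_t|H_n(t)-H(t)|\prec n^{-1/2}$.

**Derivatives.** For general $\eta$, let $p(t)$ be the probability vector with entries $I\{V_l\ge t\}e^{\eta_l}/S(t)$. Put $w=\sum_k\delta_kp(V_k)$ and $M=\delta-w$. At $\hat\eta$ these agree with Section 3.1. We have $\nabla L=-M$, $\sum_iM_i=0$, and $\|M\|_1\le2n$. The Hessian is $Q=D-N$, where $D=\operatorname{diag}(w)$ and $N=\sum_k\delta_kp(V_k)p(V_k)^T$. Equivalently,

$$
u^TQu=\sum_k\delta_k\min_{t\in\mathbb R}\sum_lp_l(V_k)(u_l-t)^2. \tag{A.2}
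$$

On the cube $\|\eta\|_\infty\le3a$ we have $p_l(t)\prec1/n$. Therefore, uniformly on this cube,

$$
\|Q\|\le\|D\|\prec1,\qquad\|N\|_F\le\operatorname{tr}N\prec1,\qquad\|Q(\eta+u)-Q(\eta)\|\prec\|u\|_\infty. \tag{A.3}
$$

The last bound follows from (A.2), because each $p_l$ changes by a factor between $e^{-2\|u\|_\infty}$ and $e^{2\|u\|_\infty}$. This comparison is also used by Huang et al. (2013). If $\eta=X\beta$ with $\|\beta\|\le C$, Jensen's inequality over the survivors gives

$$
S(t)\ge cn\quad(t\le\tau),\qquad w_i\le Ce^{\eta_i}. \tag{A.4}
$$

These facts remain true when one or two subjects are deleted.

**Deleting a subject.** We have

$$
L-L_{-i}=\delta_i\{\log S(V_i)-\eta_i\}+\sum_{k\ne i}\delta_k\log\Big\{1+\frac{I\{V_i\ge V_k\}e^{\eta_i}}{S_{-i}(V_k)}\Big\}\ge0. \tag{A.5}
$$

The derivative of (A.5) in $\eta_i$ is $-M_i$. Its derivative in $\eta_l$, $l\ne i$, is $\delta_ip_l(V_i)-\sum_{k\ne i}\delta_kp_i(V_k)p_l^{-i}(V_k)$, which is $O_\prec(1/n)$ on the cube. Put $v_i=-X^T\nabla(L-L_{-i})(\hat\eta)$. Then $v_i\in\partial F_{-i}(\hat\beta)$, and

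$$
v_i=M_ix_i+O_\prec(1)\qquad\text{if }\|\hat\eta\|_\infty\le3a. \tag{A.6}
$$

**Quadratic growth.** For a subsample $\mathcal I$ with objective $F_{\mathcal I}$, let $\mathcal K_{\mathcal I}=\{\beta:F_{\mathcal I}(\beta)\le F_{\mathcal I}(0)+n\}$. We say that $F_{\mathcal I}$ *grows at* $(\beta,v)$ if

$$
F_{\mathcal I}(\beta')\ge F_{\mathcal I}(\beta)+v^T(\beta'-\beta)+cn\|\beta'-\beta\|^2\qquad\text{for all }\beta'\in\mathcal K_{\mathcal I}.
$$

In that case, for $\beta'\in\mathcal K_{\mathcal I}$ and $v'\in\partial F_{\mathcal I}(\beta')$,

$$
cn\|\beta'-\beta\|^2\le(v'-v)^T(\beta'-\beta). \tag{A.7}
$$

Under (R3), both inequalities hold for all $\beta$, $\beta'$ and all subgradients.

**Lemma 1.** *Suppose that $\|\hat\beta\|\le C$, $\|\hat\eta\|_\infty\le3a$, and $F_{-i}$ grows at $(\hat\beta,v_i)$. Then $\hat\beta-\hat\beta^{-i}\prec n^{-1/2}$ and*

$$
\min(\check\eta_i,0)-C\le\hat\eta_i\le\check\eta_i+C.
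$$

*The same holds with a leave-one-out sample in place of the full sample.*

*Proof.* Put $h=\hat\beta-\hat\beta^{-i}$. By (A.6) and (A.7), $cn\|h\|^2\le M_ix_i^Th+\sqrt n\|h\|$. Thus $\|h\|\le C(1+|M_i|)/\sqrt n\prec n^{-1/2}$. If $x_i^Th>0$, then $M_i\le1$ gives $\|h\|\le C/\sqrt n$, so $x_i^Th\le C$. If $\hat\eta_i\le0$, then $|M_i|\le C$ by (A.4), so $|x_i^Th|\le C$. ∎

Call the fit *stable* if the following hold for every $i$:

- $\hat\beta$ and $\hat\beta^{-i}$ have norm at most $C$, their predictors on their own samples are bounded by $2a$ in absolute value, and $|\check\eta_i|\le a$;
- $F$ grows at $(\hat\beta,0)$, and $F_{-i}$ grows at $(\hat\beta,v_i)$.

**Lemma 2.** *Under (R1)–(R3), the fit is stable w.o.p.*

*Proof.* Growth follows from (R3). The vector $-X^TM(0)$ lies in $\partial F(0)$ and has norm at most $Cn$, so $\|\hat\beta\|\le C$ by (A.7).

For $s\in\{k/n^2:0\le k\le n^2\}$, let $\hat\beta(s)$ minimize $sL(X\beta)+nP_\lambda(\beta)$. For $s>0$ this is the fit with penalty $P_\lambda/s$, which satisfies (R3). By independence, w.o.p. $|x_i^T\hat\beta^{-i}(s)|\le a$ for all $i$ and $s$.

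Since $\|X^TM\|\le Cn^{3/2}$, consecutive fits differ by at most $Cn^{-3/2}$, and their predictors by at most $C/n$. We start from $\hat\beta(0)=0$. If the predictors are bounded by $2a$ at one step, they are bounded by $3a$ at the next, and Lemma 1 improves this to $a+C\le2a$. Induction reaches $s=1$. The same argument applies to each leave-one-out sample. ∎

The next lemma is a moment version of an inequality of Bousquet, Klochkov, and Zhivotovskiy (2020), and we follow their proof. Here $\|\cdot\|_{L^k}$ is the usual norm of a random variable, with $k\ge2$.

**Lemma 3.** *Let $g_1,\dots,g_n$ be functions of independent variables $O_1,\dots,O_n$. Suppose that $E(g_i\mid O_{-i})=0$, $\|g_i\|_{L^k}\le A$, and $\|g_i-E(g_i\mid O_{-j})\|_{L^k}\le b$ for $j\ne i$. Then $\|\sum_ig_i\|_{L^k}\le C_k(A\sqrt n+bn\log n)$.*

*Proof.* Partition the indices into nested blocks of size at most $2^l$, for $0\le l\le\lceil\log_2n\rceil$. Let $g_i^l$ be the conditional expectation of $g_i$ given $O_i$ and the variables outside the level-$l$ block containing $i$. Then $g_i^0=g_i$. At the top level the terms are independent and centered, and contribute at most $C_kA\sqrt n$.

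Each $g_i^l-g_i^{l+1}$ is a sum of at most $2^l$ martingale differences of norm at most $b$. By Burkholder's inequality its norm is at most $C_k2^{l/2}b$. Given the variables outside a level-$l$ block, these terms are independent and centered as $i$ ranges over the block. So their sum has norm at most $C_k2^lb$. Summing over blocks and levels gives the result. ∎

Put $\check W(t)=n^{-1}\sum_iI\{V_i\ge t\}e^{\check\eta_i}$ and $\Phi_f(\beta)=Ef(x^T\beta,V,\delta)$.

**Lemma 4.** *Under (R1)–(R3), if $|f|+|\partial f/\partial\eta|\le Ce^{C|\eta|}$, then*

$$
\frac1n\sum_if(\check\eta_i,V_i,\delta_i)-\Phi_f(\hat\beta)\prec n^{-1/2},\qquad\sup_t|\check W(t)-W_{\hat\beta}(t)|\prec n^{-1/2}. \tag{A.8}
$$

*Proof.* Project all fits onto the ball of radius $C$, which w.o.p. changes nothing. On this ball the map $\beta\mapsto f(x^T\beta,V,\delta)$ is bounded and Lipschitz into every $L^k$.

Take $g_i=f(x_i^T\hat\beta^{-i},V_i,\delta_i)-\Phi_f(\hat\beta^{-i})$. By Lemmas 1 and 2, deleting another subject $j$ changes $\hat\beta^{-i}$ by $O_\prec(n^{-1/2})$. Subject $i$ is independent of both fits. So Lemma 3 applies with $b=n^{-1/2+\epsilon}$ for every $k$ and $\epsilon$. Markov's inequality and $\hat\beta-\hat\beta^{-i}\prec n^{-1/2}$ give the first claim.

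Apply it to $I\{V\ge t\}e^\eta$ and $I\{V>t\}e^\eta$, with $t$ ranging over the $l/n$ quantiles of $V$. Strictly between consecutive quantiles, $W_{\hat\beta}$ varies by at most $Cn^{-1/2}$, by the Cauchy–Schwarz inequality. Monotonicity gives the second claim. ∎

By (A.4), (A.8), and $\hat\eta_i\le\check\eta_i+C$, w.o.p.

$$
\sum_ie^{2\check\eta_i}+\sum_ie^{2\hat\eta_i}+\sum_iw_i^2\le Cn,\qquad c\le\hat W,\ \check W,\ W_{\hat\beta}\le C\ \text{ on }[0,\tau]. \tag{A.9}
$$

### Appendix B: Proof of Theorem 1

The three functions in (A.9) are monotone. Smooth functions of them therefore have bounded variation, and in integrals of such functions we may replace $H_n$ by $H$ with error $O_\prec(n^{-1/2})$. Since

$$
\mathrm{LP}=\hat\rho_1\log n-\frac1n\sum_i\delta_i\check\eta_i+\int\log\check W\,dH_n,
$$

part (a) follows from (A.8).

For (b), stability and Lemma 1 give $X(\hat\beta-\hat\beta^{-i})\prec1$. Hence, at $\eta=X\hat\beta^{-i}$, both $S(t)$ and $S_{-i}(t)$ equal $n\hat W(t)+O_\prec(\sqrt n)$ uniformly in $t$. The value of (A.5) at this point is therefore

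$$
\delta_i\{\log n+\log\hat W(V_i)-\check\eta_i\}+e^{\check\eta_i}\hat\Lambda(V_i)+O_\prec(n^{-1/2}).
$$

Now $n^{-1}\sum_ie^{\check\eta_i}\hat\Lambda(V_i)=\int(\check W/\hat W)\,dH_n$. Averaging over $i$ gives

$$
\mathrm{VH}=\mathrm{LP}+\hat\rho_1+\int J(\check W/\hat W)\,dH_n+O_\prec(n^{-1/2}),
$$

and (b) follows from (a) and (A.8).

For (c), write $W=W_{\hat\beta_{(k)}}$, and let $\hat W$ refer to the $k$th training sample, to which (A.9) applies. Fold $k$ is independent of $\hat\beta_{(k)}$. Its averages of $\delta x^T\hat\beta_{(k)}$ and $I\{V\ge t\}e^{x^T\hat\beta_{(k)}}$ are thus within $O_\prec(n^{-1/2})$ of their conditional means, uniformly in $t$. Apart from the terms in $\log n$ and $\log(1-1/K)$, the $k$th summand of $\mathrm{VH}_K$ is

$$
-\frac{\mu_0^T\hat\beta_{(k)}}K+\int\Big[\log\frac{(K-1)\hat W+W}K-\frac{K-1}K\log\hat W\Big]dH+O_\prec(n^{-1/2}).
$$

The main part equals $\{R(\hat\beta_{(k)})+\Delta_{\lambda,k}\}/K$. The omitted terms add up to the stated constant. ∎

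### Appendix C: Proofs of Theorem 2 and Corollary 1

We carry a parameter $\nu$, equal to $0$ here and to $1$ in Appendix D. Define

$$
\Psi(y)_j=\frac{\operatorname{sgn}(y_j)(|y_j|-n\lambda_1)_+}{n(\lambda_2+\nu)},\qquad U=X^TM+n\nu\hat\beta .
$$

The optimality conditions say that $\hat\beta=\Psi(U)$. For a set $\mathcal J$ of coordinates write $\sigma^2(\mathcal J)=\sum_{j\in\mathcal J}\sigma_j^2$. Fix a small $\epsilon\in(0,1/10)$ and put

$$
\kappa=\sigma^2\big\{j:\big||U_j|-n\lambda_1\big|\le2n^\epsilon\sigma_j\big\}.
$$

If $\lambda_1=0$, then $\Psi$ is linear. In that case we set $\kappa$, and $\kappa^\circ$ below, equal to zero and skip Step 1.

**Step 1: Few coordinates are near the threshold.** Fix $j$, and let $\mathcal F_j$ be generated by the outcomes and all columns of $X$ other than the $j$th column $X_j$. Let $\bar\beta$ minimize $F$ subject to $\beta_j=0$. Its residual vector $\bar M$ is $\mathcal F_j$-measurable. Put $\bar U_j=X_j^T\bar M$.

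Suppose that $j$ is counted in $\kappa$. Then $|\hat\beta_j|\le2n^{\epsilon-1}\sigma_j/(\lambda_2+\nu)$. By optimality and (A.3),

$$
F(\bar\beta)\le F(\hat\beta-\hat\beta_je_j)\le F(\hat\beta)+O_\prec\{n(1+\lambda_2)\hat\beta_j^2\}.
$$

Growth of $F$ gives $\bar\beta-\hat\beta\prec n^{\epsilon-1}\sigma_j$. So w.o.p. $\|X\bar\beta\|_\infty\le3a$ and $\big||\bar U_j|-n\lambda_1\big|\le n^{2\epsilon}\sigma_j$.

Given $\mathcal F_j$, the entries of $X_j$ are independent. Let $\varsigma_l^2$ be their conditional variances. Their conditional third absolute central moments are $O_\prec(\sigma_j^3)$. By (R4), the sum of $\varsigma_l^2$ over survivors is at least $cn\sigma_j^2$ w.o.p.

On the $\mathcal F_j$-event $\|X\bar\beta\|_\infty\le3a$, every $\bar M_l$ is $O_\prec(1)$, and $|\bar M_l|\ge ce^{-6a}$ for survivors. So $\bar U_j$ has conditional variance at least $n^{1-o(1)}\sigma_j^2$, and its Berry–Esseen bound is $O_\prec(n^{-1/2})$. It follows that, with probability at most $n^{-1/2+3\epsilon}$, the fit is stable and $j$ is counted in $\kappa$. Since $\operatorname{tr}\Sigma\le Cn$, Markov's inequality shows that, with probability tending to one,

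$$
\kappa\le n^{1/2+4\epsilon}\le n^{1-\epsilon}\quad\text{for every }\lambda\in\Omega\text{ at which the fit is stable.} \tag{C.1}
$$

We assume (C.1) from now on, and put $r=\{(1+\kappa)/n\}^{1/2}$.

**Step 2: Notation for one deletion.** Fix $i$ and write $\beta^\circ=\hat\beta^{-i}$. Put $U_{-i}(\beta)=-X^T\nabla L_{-i}(X\beta)+n\nu\beta$ and $U^\circ=U_{-i}(\beta^\circ)$. Then $\beta^\circ=\Psi(U^\circ)$ and $U=U_{-i}(\hat\beta)+v_i$. For every $y$, the vector $y-U_{-i}(\Psi(y))$ lies in $\partial F_{-i}(\Psi(y))$.

Given an active set $\alpha$ and an $n\times n$ matrix $Q$, let $G$ be $(X_\alpha^TQX_\alpha+n\lambda_2I)^{-1}$ padded with zeros, and put

$$
B=X^TQX-n\nu I,\qquad A=I-BG,\qquad\Pi=\frac{\operatorname{diag}(I\{j\in\alpha\})}{n(\lambda_2+\nu)}.
$$

Direct calculation gives $\Pi A=G$. We use three versions of these matrices.

- Unmarked matrices use the active set $\alpha$ and the matrix $D$ of the full fit.
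- Primed matrices use $\alpha$ and $D'$, which is $D$ with $w_i$ replaced by zero.
- Matrices marked $\circ$ use the active set $\alpha^\circ$ of $\beta^\circ$ and the Hessian $Q^\circ=D^\circ-N^\circ$ of $L_{-i}$ at $X\beta^\circ$. They do not depend on subject $i$.

Since $\lambda_2\ge c$,

$$
\|G'\|+\|G^\circ\|\le C/n. \tag{C.2}
$$

Hence $\|A'\|+\|A^\circ\|\prec1$. Let $x_0$ be a new independent covariate vector. For $x\in\{x_i,x_0\}$, (A.1) and (A.3) give

$$
(A^\circ x)_j\prec\sigma_j,\qquad\max_{l\ne i,\,l\geq 1}|x_l^TG^\circ x|\prec n^{-1/2},\qquad N^\circ XG^\circ x\prec n^{-1/2}. \tag{C.3}
$$

For the first bound with $\nu=0$, write $(A^\circ x)_j=x^{(j)}-X_j^TQ^\circ XG^\circ x$ and use $\|X_j\|\prec\sigma_j\sqrt n$. With $\nu=1$ we shall have $\sigma_j\ge c$, and $\|A^\circ\|\prec1$ suffices.

**Step 3: A Newton step from the leave-one-out fit.** Define

$$
\mathcal C=\big\{j:\big||U_j^\circ|-n\lambda_1\big|\le n^\epsilon\sigma_j\big\},\qquad\mathcal D=\{j:|U_j-U_j^\circ|>n^\epsilon\sigma_j\},\qquad\kappa^\circ=\sigma^2(\mathcal C).
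$$

Then $\kappa^\circ\le\kappa+\sigma^2(\mathcal D)$. Lemma 1 and (A.3) give $U-U^\circ\prec\sqrt n$. So $\sigma^2(\mathcal D)\le n^{1-\epsilon}$ and $\kappa^\circ\le2n^{1-\epsilon}$.

Put $U^*=U^\circ+M_iA^\circ x_i$ and $\beta^*=\Psi(U^*)$. By (C.3), $|U_j^*-U_j^\circ|\le n^\epsilon\sigma_j/2$, so no coordinate outside $\mathcal C$ crosses a threshold. Therefore

$$
\beta^*=\beta^\circ+M_iG^\circ x_i+O_\prec(\sqrt{\kappa^\circ}/n).
$$

On the subjects other than $i$, the second term changes the predictors by $O_\prec(n^{-1/2})$ in sup norm and by $O_\prec(1)$ in Euclidean norm. The third changes them by $o(1)$. So (A.3) applies, and

$$
v^*:=U^*-U_{-i}(\beta^*)=M_i(A^\circ+B^\circ G^\circ)x_i+O_\prec(1+\sqrt{\kappa^\circ})=M_ix_i+O_\prec(1+\sqrt{\kappa^\circ}).
$$

We have $v^*\in\partial F_{-i}(\beta^*)$. Thus $F_{-i}(\beta^*)-F_{-i}(\beta^\circ)\le v^{*T}(\beta^*-\beta^\circ)\prec1$, and $\beta^*\in\mathcal K_{-i}$. By (A.6), (A.7) and (A.3),

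$$
n\|\hat\beta-\beta^*\|+\|U-U^*\|\prec1+\sqrt{\kappa^\circ}.
$$

It follows that $\sigma^2(\mathcal D)\le4n^{-2\epsilon}\|U-U^*\|^2\le n^{-\epsilon}(1+\kappa^\circ)$, and hence $1+\kappa^\circ\le2(1+\kappa)$. The sets $\alpha$ and $\alpha^\circ$ can differ only within $\mathcal C\cup\mathcal D$. We conclude that

$$
\hat\eta_i-\check\eta_i=M_i\,x_i^TG^\circ x_i+O_\prec(r),\qquad\sigma^2(\alpha\,\triangle\,\alpha^\circ)\le C(1+\kappa). \tag{C.4}
$$

**Step 4: The coefficient is the same for all subjects.** From $\Pi A=G$ and $A=I-BG$ we obtain

$$
G'-G^\circ=A'^T(\Pi'-\Pi^\circ)A^\circ-G'X^T(D'-D^\circ+N^\circ)XG^\circ .
$$

Lemma 1, (A.3), and the derivatives of (A.5) give $\|D'-D^\circ\|_F\prec1$. With (C.3) and (C.4), this yields $(G'-G^\circ)x\prec r/\sqrt n$, and so $x^T(G'-G^\circ)x\prec r$, for $x\in\{x_i,x_0\}$.

By (A.1), both $x_i^TG^\circ x_i$ and $x_0^TG^\circ x_0$ equal $\operatorname{tr}(\Sigma G^\circ)+O_\prec(n^{-1/2})$. By the Sherman–Morrison formula,

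$$
0\le x_0^T(G'-G)x_0\le w_i(x_0^TG'x_i)^2\prec1/n .
$$

Finally, $x_0^TGx_0=\operatorname{tr}(\Sigma G)+O_\prec(n^{-1/2})$. Writing $\gamma_i=x_i^TG'x_i\le C$, we have shown that

$$
x_i^TG^\circ x_i=\gamma_i+O_\prec(r)=\operatorname{tr}(\Sigma G)+O_\prec(r). \tag{C.5}
$$

The Sherman–Morrison formula also gives

$$
\mathrm{df}=\sum_iw_ix_i^TGx_i=\sum_i\frac{\gamma_iw_i}{1+\gamma_iw_i}.
$$

So (3.3) has a unique solution, and it lies between $\min_i\gamma_i$ and $\max_i\gamma_i$. By (C.4) and (C.5), $\hat\gamma=\operatorname{tr}(\Sigma G)+O_\prec(r)$ and $\max_i|\tilde\eta_i-\check\eta_i|\prec r$. Since $\epsilon$ in (C.1) is arbitrary, (A) follows.

The bound $\|M\|_1\le2n$ gives $|\mathrm{GCV}^*-\mathrm{LP}|\le2\|\tilde\eta-\check\eta\|_\infty$. The risk set average $\tilde W$ formed from $\tilde\eta$ equals $W_{\hat\beta}+O_\prec(r)$ uniformly, by (A.8). Part (B) follows.

**Step 5: The size of the bias.** We have

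$$
\tilde W(t)-\hat W(t)=\frac1n\sum_iI\{V_i\ge t\}e^{\hat\eta_i}(e^{-\hat\gamma M_i}-1).
$$

Each summand is at most $\hat\gamma|M_i|\max(e^{\hat\eta_i},e^{\tilde\eta_i})$ in absolute value. So (A.9) gives $|\tilde W-\hat W|\le C\hat\gamma$. In the other direction, use $e^y-1\ge y$, keep the positive contribution of the survivors, and apply the Cauchy–Schwarz inequality:

$$
\tilde W(t)-\hat W(t)\ge\frac{\hat\gamma}n\sum_iI\{V_i\ge t\}e^{\hat\eta_i}(w_i-\delta_i)\ge\hat\gamma\Big[\hat\Lambda(\tau)\hat W(\tau)^2-C\{H_n([t,\tau])\}^{1/2}\Big].
$$

By (A.9), the first term in brackets is at least $c$. Since $H$ is continuous, the right side is at least $c\hat\gamma$ on a terminal interval whose $H$-measure is bounded below. Both $J$ and $J_K$ are comparable to the squared distance from $1$ on compact subsets of $(0,\infty)$. Hence $\Delta_\lambda$ lies between two positive multiples of $\hat\gamma^2$, up to $o_P(1)$. Moreover, by (3.3) and (A.9),

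$$
\hat\gamma n\ge\mathrm{df}\ge\hat\gamma\frac{(\sum_iw_i)^2}{\sum_iw_i(1+\hat\gamma w_i)}\ge c\hat\gamma n .
$$

This proves (3.5), and the same argument applies to each training sample.

In the ridge case, $\operatorname{tr}(\Sigma G)\ge(\operatorname{tr}\Sigma)^2/\operatorname{tr}(\Sigma G^{-1})$. If $\lambda_2\le C$, then $\operatorname{tr}(\Sigma G^{-1})=\sum_iw_ix_i^T\Sigma x_i+n\lambda_2\operatorname{tr}\Sigma\le Cn^2$. This gives the last claim of (C). ∎

**Proof of Corollary 1.** Parts (A) and (B) follow from the uniform expansions. By (A.9), $n^{-1}L(\hat\eta)=\hat\rho_1\log n+O_P(1)$ uniformly in $\lambda$. The minimizer of (3.2) therefore satisfies

$$
1-\mathrm{df}_{\hat\lambda}/n\ge\{1-O_P(1/\log n)\}\big(1-\min_\Omega\mathrm{df}_\lambda/n\big),
$$

which gives (C). ∎

### Appendix D: Proof of Theorem 3

It suffices to treat one value of $\lambda_1$. Conditions (R1), (R2) and (R5) imply $d\le Cn$, $\sigma_j\ge c$, and (R4). Let $\hat\beta(s)$ now denote the fit with $\lambda_2=s$, and let $T(s)=X^TM$ be its score. This is a subgradient of $nP_\lambda$ at $\hat\beta(s)$.

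Subsamples $\mathcal I$ omit at most two subjects, and $\mathcal K_{\mathcal I}$ refers to $s=0$. This convex set contains every fit computed from $\mathcal I$. It also contains the fits from larger samples, because (A.5) is nonnegative and is $O(\log n)$ at $\eta=0$.

We obtain quadratic growth by bounding the number of nearly active coordinates, as Miolane and Montanari (2021) do for least squares. Here the bound is derived from Theorem 2 at a small ridge level $\omega$, and then carried down to $s=0$. Fix $\pi\in(0,1/10)$. No constant below depends on $\omega$, which is chosen last.

**Step 1: The sets $\mathcal K_{\mathcal I}$ are bounded.** Let $\eta=X\beta$, and let $\bar x$ be the mean covariate vector of the survivors. For a failure $k$, let $n_k$ count the failures $l$ with $V_l\ge V_k$ and $\lfloor\eta_l\rfloor=\lfloor\eta_k\rfloor$. Using either these failures or the survivors in $S(V_k)$ gives

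$$
\log S(V_k)-\eta_k\ge\log n_k+(\beta^T\bar x-\eta_k)_+-C.
$$

If a unit bin contains $q$ failures, their terms $\log n_k$ add up to $\log q!\ge q\log(q/e)$. The empirical law of $\lfloor\eta_k\rfloor$ among failures has first absolute moment at most $C(1+\|\beta\|)$, so its entropy is at most $C\log(2+\|\beta\|)$. Hence

$$
\sum_k\delta_k\log n_k\ge n\hat\rho_1\log n-Cn\log(2+\|\beta\|).
$$

Since $L(0)\le n\hat\rho_1\log n$, every $\beta\in\mathcal K$ satisfies

$$
\lambda_1\|\beta\|_1+\frac1n\sum_k\delta_k\{\beta^T(\bar x-x_k)\}_+\le C\log(2+\|\beta\|).
$$

Suppose that $\mathcal K$ contains a point of norm $r_0$, and put $t=C\log(2+r_0)/r_0$. Its direction $b$ satisfies $\|b\|_1\le t\sqrt n$ and $n^{-1}\sum_k\delta_k\{b^T(\bar x-x_k)\}_+\le t$.

For $g\sim N(0,\Sigma)$, thresholding the coordinates at $t^{-1/2}$ shows that $E\sup b^Tg\le C\sqrt{tn}$, where the supremum is over $\|b\|\le1$, $\|b\|_1\le t\sqrt n$. Consider, on this set, the two centered empirical processes of $I\{V=\tau\}b^T(x-m)$ and $\delta\{b^T(m-x)\}_+$, normalized as averages. By symmetrization and contraction, their suprema have expectations at most $C\sqrt t+Cn^{-1/2}$. Deleting two subjects changes them by $O(n^{-1/2})$.

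For large $r_0$, the existence of $b$ therefore contradicts (R5), except on an event of probability at most $\pi$. From now on we assume that every $\mathcal K_{\mathcal I}$ lies in the ball of radius $r_0$.

**Step 2: A margin implies growth.** For small $\varepsilon>0$, let $I_\varepsilon=\{l:H_n(V_l)\ge2\varepsilon\}$. This set contains the survivors.

Let $\beta\in\mathcal K_{\mathcal I}$. By (A.4) and $\|\eta\|\le C\sqrt n$, we have $\sum_k\delta_k\log_+\{S(V_k)/n\}\le Cn$. As $S$ is decreasing, $S(V_k)\le ne^{C/\varepsilon}$ at the failures with $\varepsilon\le H_n(V_k)\le2\varepsilon$. All of $I_\varepsilon$ is at risk at these failures. Also, all but $\varepsilon n/2$ subjects have $\eta_l\ge-C/\sqrt\varepsilon$. By (A.2), there is thus a set $I\subset I_\varepsilon\cap\mathcal I$ with $|I|\ge|I_\varepsilon|-\varepsilon n$ such that

$$
w_l\ge c\ \ (l\in I),\qquad u^TQu\ge c\min_t\sum_{l\in I}(u_l-t)^2, \tag{D.1}
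$$

where $c$ depends on $\varepsilon$.

Next, w.o.p., for all sets $I$ of subjects and all $h$ with at most $|I|-\varepsilon n$ nonzero entries,

$$
\min_t\sum_{l\in I}(x_l^Th-t)^2\ge cn\|h\|^2. \tag{D.2}
$$

Indeed, for fixed $I$ and a unit vector $h$, the left side is below $4y^2n$ with probability at most $(Cy)^{|I|-1}$, because the covariates are Gaussian. For a given support, a net of mesh $y/C$ has at most $(C/y)^{|I|-\varepsilon n}$ points. The union bound is $2^{n+d}C^ny^{\varepsilon n-1}$, which is at most $e^{-n}$ for a small constant $y$.

Given $\theta>0$, say that a vector $T$ *has a margin* if

$$
\mathcal J=\{j:|T_j|>n\lambda_1-\theta\sqrt n\}\quad\text{satisfies}\quad|\mathcal J|\le|I_\varepsilon|-4\varepsilon n .
$$

For any $h$, enlarge $\mathcal J$ by the $\lceil\varepsilon n\rceil$ largest other entries of $h$. The remaining entries have norm at most $\|h_{\mathcal J^c}\|_1/\sqrt{\varepsilon n}$. By (D.1) and (D.2),

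$$
(h^TX^TQXh)^{1/2}\ge c\sqrt n\|h\|-C\|h_{\mathcal J^c}\|_1\qquad\text{throughout }\mathcal K_{\mathcal I}.
$$

Let $T$ be a subgradient of $nP_\lambda$ at $\beta\in\mathcal K_{\mathcal I}$ that has a margin, and put $v=T+X^T\nabla L_{\mathcal I}(X\beta)$. For $\beta+h\in\mathcal K_{\mathcal I}$,

$$
F_{\mathcal I}(\beta+h)-F_{\mathcal I}(\beta)-v^Th\ge\tfrac12\big(c\sqrt n\|h\|-C\|h_{\mathcal J^c}\|_1\big)_+^2+\theta\sqrt n\|h_{\mathcal J^c}\|_1\ge c_0n\|h\|^2,
$$

where the last step uses $\|h\|\le2r_0$. So $F_{\mathcal I}$ grows at $(\beta,v)$, for every $s\ge0$.

In particular, if the score of a fit has a margin, the growth hypothesis of Lemma 1 holds for that fit. If the full and leave-one-out scores have margins, (D.1) and (D.2) also give (C.2).

**Step 3: A margin at ridge level $\omega$.** Fix $\omega\in(0,1]$ and apply Theorem 2 to $\hat\beta(\omega)$. By part (A), and by (A.8) with $f=\eta^2$, we have $\hat\gamma\|M\|\le Cr_0\sqrt n$ with probability tending to one. Also

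$$
\mathrm{df}\le|\alpha|\le\|T(\omega)\|^2/(n\lambda_1)^2\le C\|M\|^2.
$$

If $\|M\|^2/n$ is small, then at least half of the failures have $w_i\ge1/2$. In that case $\hat\gamma\ge1$ would give $\mathrm{df}\ge cn$ by (3.3), contradicting the last display. So either $\hat\gamma<1$ or $\|M\|\ge c\sqrt n$. In both cases $\hat\gamma\le\gamma_0$, a constant.

Subjects outside $I_\varepsilon$ are at risk only at the first $2\varepsilon n$ failures, so their weights $w_i$ add up to at most $2\varepsilon n$. By (3.3) and the Cauchy–Schwarz inequality,

$$
\mathrm{df}\le2\gamma_0\varepsilon n+|I_\varepsilon|-\sum_{i\in I_\varepsilon}\frac1{1+\gamma_0w_i}\le2\gamma_0\varepsilon n+|I_\varepsilon|-\frac{|I_\varepsilon|^2}{(1+\gamma_0)n}\le|I_\varepsilon|-7\varepsilon n
$$

for small $\varepsilon$. Furthermore, $|\alpha|-\mathrm{df}=n\omega\operatorname{tr}G\le Cn\omega\operatorname{tr}(\Sigma G)$. By (C.5), this is at most $\varepsilon n$ for small $\omega$.

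It remains to count the inactive coordinates near the threshold. If $\hat\beta_j=0$, then $T_j=\bar U_j$ and $M=\bar M$, in the notation of Appendix C. By (D.1), all but $\varepsilon n$ survivors have $|M_l|\ge c$. W.o.p. $\sum_l\varsigma_l^4\le Cn$, so the exceptional survivors contribute at most $C\sqrt\varepsilon n$ to $\sum_l\varsigma_l^2$. For small $\varepsilon$, the conditional variance of $\bar U_j$ is therefore at least $cn$.

By the Berry–Esseen theorem, the expected number of $j$ with $n\lambda_1-3\theta\sqrt n<|T_j|\le n\lambda_1$, on the event of Step 1, is at most $C\theta n+o(n)$. Choose $\theta$ so that this number is at most $\varepsilon n$ except on an event of probability $\pi$. Then at most $|I_\varepsilon|-5\varepsilon n$ coordinates have $|T_j(\omega)|>n\lambda_1-3\theta\sqrt n$. Consequently, with $\theta'=\theta\sqrt\varepsilon$,

$$
\text{every }T\text{ with }\|T-T(\omega)\|\le2\theta'n\text{ has a margin.} \tag{D.3}
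$$

**Step 4: Removing the ridge.** Let $s_k=\omega(1-k/n)$ for $0\le k\le n$. Put $C_0=r_0/c_0$ and take $\omega\le1/C_0$. W.o.p., at every $s_k$, all leave-one-out and leave-two-out fits have predictors bounded by $a$ on their omitted subjects.

Let $[b]_r$ denote the projection of $b$ onto the ball of radius $r$, and put

$$
\chi_i=\big|x_i^T[\hat\beta^{-i}(\omega)]_{r_0}\big|,\qquad\zeta_i=\sum_{k<n}\big|x_i^T[\hat\beta^{-i}(s_{k+1})-\hat\beta^{-i}(s_k)]_{C_0\omega/n}\big|.
$$

By independence, these have sub-Gaussian norms at most $Cr_0$ and $CC_0\omega$. Except on an event of probability $\pi$, we have $\sum_ie^{3(\chi_i+\zeta_i)}\le Cn$.

We prove by induction on $k$ that

- (i) the full and leave-one-out fits at $s_k$ have predictors bounded by $3a$ on their own samples;
- (ii) $\|T(s_k)-T(\omega)\|\le\theta'n$;
- (iii) each increment of these fits up to $s_k$ has norm at most $C_0\omega/n$.

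For $k=0$ this follows from Lemma 2. Assume it for $k$.

By (ii) and (D.3), the full score has a margin, so Lemma 1 applies to the full fit. By (i) and (A.3), each leave-one-out score is then within $O_\prec(\sqrt n)$ of $T(s_k)$, and also has a margin. Applying Lemma 1 to all these fits improves the bound in (i) to $2a$.

By (iii), $|\check\eta_i(s_k)|\le\chi_i+\zeta_i$ and $\|\hat\beta(s_k)-\hat\beta(\omega)\|\le C_0\omega$. By Lemma 1 and (A.4), $w_i\le Ce^{\chi_i+\zeta_i}$ along the segment joining these two fits. Let $y$ be the change in $w$ along this segment. Since $\|Qu\|_1\le2\sum_iw_i|u_i|$, we have $\|y\|_1\le C\omega n$. Therefore

$$
\|y\|^2\le\|y\|_1^{1/2}\Big(\sum_i|y_i|^3\Big)^{1/2}\le C\omega^{1/2}n,\qquad\|T(s_k)-T(\omega)\|\le C\omega^{1/4}n .
$$

For small $\omega$ this improves the bound in (ii) to $\theta'n/2$.

At $\hat\beta(s_{k+1})$, the objective with ridge level $s_k$ has the subgradient $n(s_k-s_{k+1})\hat\beta(s_{k+1})$. The same is true for the leave-one-out fits. So (A.7) bounds the next increments by $C_0\omega/n$, which is (iii) for $k+1$. These increments change the predictors by $o(1)$ and the score by $o(n)$. The improved bounds then give (i) and (ii) for $k+1$.

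At $k=n$ we conclude that the LASSO fit is stable and satisfies (C.2), on an event of probability at least $1-3\pi-o(1)$.

**Step 5: Conclusion.** On this event, $|\check\eta_i(0)-\check\eta_i(\omega)|\le\zeta_i$. The left sides of (A.8) at $s=0$ and at $s=\omega$ thus differ by at most

$$
C\omega+\frac Cn\sum_i\zeta_ie^{C(\chi_i+\zeta_i)},
$$

whose expectation is at most $C\omega$. Lemma 4 applies at $s=\omega$. Letting $n\to\infty$, then $\omega\to0$, and then $\pi\to0$ shows that (A.8) holds for the LASSO with errors $o_P(1)$.

Appendices B and C use the strong convexity of the penalty only through stability, (A.8), and (C.2). With $\nu=1$ they therefore apply on the event of Step 4, and likewise to each of the $K$ training samples. This proves all but the last claim.

For the last claim, let $\mathcal N_j\in\mathcal F_j$ be the event that $\bar U_j$ has conditional variance at least $cn$ and Berry–Esseen bound at most $n^{-1/4}$. The gradient of $L$ is the same at all minimizers of the constrained problem, so $\hat\beta_j=0$ again implies $M=\bar M$. As in Step 3, on the event of Step 4 it then implies $\mathcal N_j$.

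On $\mathcal N_j$, the event $|\bar U_j|>n\lambda_1$ has conditional probability at least $c$, and it forces $\hat\beta_j\ne0$. Hence $P(\hat\beta_j\ne0)\ge c\{1/2-P(\hat\beta_j\ne0)\}$, and $E|\alpha|\ge cn$. Since $|\alpha|\le Cn$, the ratio $\mathrm{df}/n$ does not tend to zero in probability. By (3.5) with $\pi$ small, neither does $\Delta_\lambda$. ∎

### Appendix E: Proof of Theorem 4

Write $\theta=\hat\beta_1$ and $\gamma=\phi/\lambda_2$. All statements hold with probability tending to one, uniformly on $\Omega$.

The Gram matrix of $z_1,\dots,z_n$ is $\phi n\{I+O(n^{-1})\}$ in operator norm. Also $\hat\beta=X^TM/(n\lambda_2)$ and $M\prec\sqrt n$. Hence

$$
\hat\eta_i=\theta Z_i+\gamma M_i+o(1)\ \text{ uniformly in }i,\qquad\phi\theta=\frac\gamma n\sum_iZ_iM_i. \tag{E.1}
$$

The contribution of $z$ to a new linear predictor has variance $o(1)$. So $R(\hat\beta)=R_1(\theta)+o(1)$, where $R_1(\theta)=R(\theta e_1)$. The function $R_1$ depends only on $b$, is strictly convex, and is minimized at $b$. At the largest value of $\lambda_2$ we have $\|\hat\beta\|\le C/n$, so both $\theta$ and $\Delta_\lambda$ are $o(1)$.

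**Part (B).** At the VH choice, Theorem 1 gives $R_1(\theta)+\Delta_{\hat\lambda}\le R_1(0)+o(1)$. Thus $|\theta|$ and $\Delta_{\hat\lambda}$ are bounded by a constant $A$ depending only on $b$. Since $\hat W$ is monotone and $J$ diverges at $0$ and $\infty$, for each $t\in(0,1)$ we have $1/A_t\le\hat W(t)\le A_t$, where $A_t$ depends only on $b$ and $t$.

The definition of $w$ gives the identity

$$
\frac1n\sum_{i:V_i<t}M_i=\hat W(t)\hat\Lambda(t-).
$$

At $t=1/2$ the right side is at least $\{H(1/2)-H(1/4)-o(1)\}/(A_{1/4}A_{1/2})$. This exceeds $2c_2$ for some $c_2>0$ depending only on $b$.

Choose $t_0\in(0,1/2)$ with $H(t_0)\le c_2/2$. For $V_i<t_0$ use $M_i\le\delta_i$. For $V_i\ge t_0$, (E.1) gives $\gamma M_i\le e^{\hat\eta_i}+A|Z_i|+o(1)$. Summing yields $c_2\gamma\le A_{t_0}+A+o(1)$.

Thus $\gamma$ is bounded by a constant that depends on neither $\phi$ nor $\lambda_0$. For $\mathrm{VH}_K$, the same argument applies to a training sample, with constants depending also on $K$. In either case, strong convexity gives

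$$
\|\hat\beta\|\le\frac{\|X\|\,\|M(0)\|}{n\lambda_2}\le\frac{C\gamma\sqrt{1+\phi}}\phi,
$$

with $C$ depending only on $b$. For large $\phi$ this is at most $\epsilon$, whatever the value of $\lambda_0$.

**Part (A).** Fix such a $\phi$. We show that $\theta>b$ at $\lambda_2=\lambda_0$ if $\lambda_0$ is small.

Let $f_i$ solve $f=\gamma\{\delta_i-e^f\hat\Lambda(V_i)\}$. If an offset is added in the exponent, the solution is a nonincreasing 1-Lipschitz function of the offset. By (E.1),

$$
\gamma M_i=f_i-q_i\theta Z_i+o(1),\qquad0\le q_i\le1. \tag{E.2}
$$

The values $f_i$ are bounded for fixed $\gamma$, and nonincreasing in $V_i$. On survivors they equal $-\ell$, where $\ell\ge0$ and $\ell e^\ell=\gamma\hat\Lambda(1)$. So $f_i+\ell$ is a nonnegative combination of the indicators $I\{V_i\le t\}$, $t<1$, with bounded total weight.

Put $c_3=\inf_{0<t<1}E(Z\mid T\le t)$. This is positive, because the conditional mean is positive and continuous on $(0,1]$ and tends to $b$ as $t\to0$. With $\bar f=n^{-1}\sum_i(f_i+\ell)\ge0$, the uniform law of large numbers gives $n^{-1}\sum_iZ_if_i\ge c_3\bar f-o(1)$. From (E.1), (E.2) and $\sum_iM_i=0$ we obtain

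$$
\theta\ge\frac{c_3\bar f}{1+\phi}-o(1),\qquad|\bar f-\ell|\le|\theta|+o(1).
$$

Suppose that $\theta\le b$. Then $\bar f$ and $\ell$ are bounded by constants not depending on $\lambda_0$. Hence $\hat\Lambda(1)\le C_3/\gamma$ for such a constant $C_3$. Every failure then has

$$
f_i\ge\min\big[\gamma/2,\ \log\{\gamma/(2C_3)\}\big].
$$

For large $\gamma=\phi/\lambda_0$, this contradicts the bound on $\bar f$. So $\theta>b$ at $\lambda_0$.

By (A.7), consecutive grid points change $\theta$ by $O(1/n)$, and $\theta=o(1)$ at the largest one. Some grid point therefore has $\theta=b+o(1)$. By Corollary 1(A), the $\mathrm{GCV}^*$ choice satisfies $R_1(\theta)\le R_1(b)+o(1)$. Strict convexity gives $\theta\to b$, which proves (A). ∎
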